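# Sharp Sample Thresholds for Misspecified Phase Retrieval with a Monotone Link

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$-sparse vector $\beta^*\in\mathbb R^d$ is determined up to sign by $s+1$ Gaussian magnitudes $|X^\top\beta^*|$. We ask how many are needed when they are recorded through an unknown strictly increasing link. Existing guarantees start at order $s\log(d/s)$ observations. We show that the answer is smaller and is given by $n!=d^s$. Below this threshold no estimator is correlated with the signal, and above it the error is polynomially small. We determine the minimax error up to constants in this undersampled regime, for every noise level and every degree of smoothness of the link. We also show that recovering all signals from one design takes asymptotically twice as many observations.

## 1 Introduction

A basic question in phase retrieval is how many measurements determine the signal. Let $\beta^*$ be an $s$-sparse unit vector, let $X\sim\mathcal N(0,\mathbf I_d)$, and consider

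$$Y=|X^\top\beta^*|.\tag{1.1}$$

Then $s+1$ observations almost surely determine $\pm\beta^*$, and $2s$ determine all sparse signals at once [16]. Neykov, Wang and Liu [9] introduced *misspecified phase retrieval* (MPR), in which the link is unknown and one assumes $\mathrm{Cov}(Y,(X^\top\beta^*)^2)>0$. Their examples include

$$Y=h(|X^\top\beta^*|)+\sigma\varepsilon,\qquad(1.2)\qquad\qquad Y=h(|X^\top\beta^*+\sigma\varepsilon|),\qquad(1.3)$$

with increasing $h$, and their estimator has error of order $\sqrt{s\log d/n}$.

The MPR class contains binary links, so for the whole class order $s\log(d/s)$ observations are unavoidable. A strictly increasing link, however, destroys no information by itself. This suggests a question: *how many measurements does it cost not to know the link?*

**Contributions.** Our first contribution is a sharp threshold. Without noise, and as $d/s\to\infty$, the minimax error falls from its largest possible value to zero as $\log n!$ crosses $s\log d$. For $s=d^\gamma$ this happens at $n=s/\gamma$, with no logarithmic factor.

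Our second contribution is the minimax rate below the usual sample size. Give arbitrary increasing links the smoothness index $\alpha=1$, and links with $\alpha>1$ derivatives the index $\alpha$. When $n$ lies between $(1+\epsilon)s\vee\log d$ and a small multiple of $s\log(d/s)$, the minimax error in (1.3) is, up to constants,

$$\min\Big\{1,\ (\sigma+n^{-\alpha})\,(d/s)^{s/(n-s)}\Big\}.\tag{1.4}$$

Thus not knowing the link costs the same as noise of size $n^{-\alpha}$.

Lastly, we locate the threshold for recovering all signals from one noiseless design. It is twice the threshold for a single signal. For example, let $d=s^2$ and let the link be any strictly increasing function. Nothing can be learned from $1.99s$ observations, the error with $3s$ observations is of order $s^{-1/2}$, and universal recovery begins at $4s$.

These results are information-theoretic. Our estimator searches over supports.

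**Related Work.** The procedure of [9] was simplified in [14], and a nonconvex alternative was given in [18]. Sparse monotone index models are studied in [6], and uniform recovery under an unknown link in [1]. For one-bit phase retrieval, [5] obtains error $O((s/n)\log(nd/s^2))$. Noise-adaptive rates for unknown monotone links, without sparsity, appear in [10]. The idea of reconstructing a sparse signal from the ordering of its measurements goes back at least to [4]. To our knowledge, no earlier guarantee for an unknown link is informative when $n=o(s\log(d/s))$.

The closest results concern known channels. An all-or-nothing transition for binary sparse regression is proved in [13], support recovery in phase retrieval is treated in [15], and the proportional regime in [3]. For linear measurements, an upper bound on noise amplification that is exponential in the support entropy divided by $n-s$ appears in [17]. Our proofs borrow the planting idea of [2] and the spiked Wishart second moment calculation of [11]. Our estimator regresses the index on the response, in the spirit of [8, 10].

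**Notation.** The matrix $\mathbf X\in\mathbb R^{n\times d}$ has rows $X_i^\top$, and $Y,\varepsilon\in\mathbb R^n$ collect the responses and errors. Scalar functions act entrywise, and $\|\cdot\|$ is the Euclidean norm. Let $\mathbb S_s$ be the set of $s$-sparse unit vectors and put $k=s\log(d/s)$. For unit vectors the loss is

$$\ell(b,\beta)=\sqrt{1-(b^\top\beta)^2}=\|bb^\top-\beta\beta^\top\|_F/\sqrt2 .$$

It obeys the triangle inequality, and $\ell\le\min_\pm\|b\pm\beta\|\le\sqrt2\,\ell$. Constants $c,C$ depend only on the parameters $\alpha,L$ below unless indicated.

**Organization.** In §2 we define the models and quantify what an unknown link conceals. The estimator and main results are in §3, and §4 is a discussion. All proofs are in the appendices.

## 2 Monotone MPR Models

We observe $n\ge2$ independent copies of (1.3), where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$ and $0\le\sigma\le1/2$.

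**Definition 2.1** (Link Classes). Let $\mathcal H_1$ consist of all strictly increasing $h:[0,\infty)\to\mathbb R$. Fix $L\ge3$. For $\alpha>1$ and $q=\lceil\alpha\rceil-1$, let $\mathcal H_\alpha$ consist of the functions with

$$|h(0)|\le L,\quad h'\ge1/L,\quad \max_{1\le j\le q}|h^{(j)}|\le L,\quad |h^{(q)}(t)-h^{(q)}(t')|\le L|t-t'|^{\alpha-q}.\tag{2.1}$$

By Proposition 2.3 of [9], these are MPR models whenever $Y$ is sub-exponential. We need no tail condition. Define the *resolution* and the minimax risk by

$$\tau=\sigma+n^{-\alpha},\qquad \mathcal R_\alpha=\inf_{\widehat\beta}\ \sup_{\beta^*\in\mathbb S_s,\ h\in\mathcal H_\alpha}\mathbb E\,\ell(\widehat\beta,\beta^*).$$

Two lemmas explain the term $n^{-\alpha}$. The first says that the responses determine the magnitudes to this accuracy, up to $e^{O(n)}$ possibilities. For $R\ge2$ let $\mathbb B_R=\{w\in[0,\infty)^n:\|w\|\le R\sqrt n\}$, and set

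$$\mathcal W_R(y)=\{w\in\mathbb B_R: h(w)=y\text{ for some }h\in\mathcal H_\alpha\},$$

$$\mathcal P_R=\{(w,w')\in\mathbb B_R^2: h(w)=g(w')\text{ for some }h,g\in\mathcal H_\alpha\}.$$

**Lemma 2.2.** For every $y$, the set $\mathcal W_R(y)$ is covered by $R^{Cn}$ cubes of side $n^{-\alpha}$. The set $\mathcal P_R$ is covered by $R^{Cn}n^{\alpha n}$ cubes of that side.

The second lemma says that a random link can conceal all finer detail.

**Lemma 2.3.** There is a random link $h\in\mathcal H_\alpha$ with $1/2\le h'\le3/2$, independent of $(\mathbf X,\varepsilon)$, with the following property. For every unit $\beta^*$, the vector $Y$ has a conditional density $p(\cdot\mid\mathbf X\beta^*)$ given $\mathbf X$. For each $\eta\in(0,1)$ there is $K=K(\eta,\alpha)\ge1$ such that, with probability at least $1-\eta$,

$$\big\|Y-|\mathbf X\beta^*|\big\|\le K\tau\sqrt n\qquad\text{and}\qquad p(Y\mid\mathbf X\beta^*)\le(K/\tau)^n.\tag{2.2}$$

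If $\sigma\ge n^{-\alpha}$, then $h$ is the identity.

## 3 Estimation from Few Measurements

Lemma 2.2 suggests looking for a sparse vector whose magnitudes are nearly compatible with the responses.

---
**Algorithm 1**

**input:** data $(Y_i,X_i)_{i=1}^n$, sparsity $s$, class $\mathcal H_\alpha$

1. Form $\mathcal W=\mathcal W_2(Y)$. If it is empty, return any element of $\mathbb S_s$.
2. Return $\widehat\beta\in\operatorname{argmin}_{b\in\mathbb S_s}\operatorname{dist}(|\mathbf Xb|,\mathcal W)$.

---

The algorithm does not use $\sigma$. For $\alpha=1$ it uses only the ranks of the responses, and its objective is the residual of a norm-constrained isotonic regression of $|\mathbf Xb|$ on $Y$.

The rate (1.4) can be anticipated as follows. A candidate at distance $r$ from $\beta^*$ fits the data with probability about $(\tau/r)^n$. At resolution $\tau$ there are about $(d/s)^s(r/\tau)^s$ such candidates. The product equals one at $r=\tau(d/s)^{s/(n-s)}$.

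### 3.1 Theoretical Guarantees

We begin with the upper bound.

**Proposition 3.1.** Let $n>s$, $\beta^*\in\mathbb S_s$ and $h\in\mathcal H_\alpha$. With probability at least $1-Ce^{-cn}$, Algorithm 1 satisfies

$$\ell(\widehat\beta,\beta^*)\le C^{n/(n-s)}\,\tau\,(d/s)^{s/(n-s)}.$$

This bound is sharp in the undersampled regime.

**Theorem 3.2** (Minimax Rate). Fix $\epsilon>0$. There is $c>0$ such that, whenever $(1+\epsilon)s\vee\log d\le n\le c\,s\log(d/s)$,

$$\mathcal R_\alpha\asymp\min\big\{1,\ \tau\,(d/s)^{s/(n-s)}\big\},$$

with constants depending only on $\alpha,L,\epsilon$.

**Theorem 3.3** (All or Nothing). Fix $\epsilon\in(0,1)$. Let $n\to\infty$, $d/s\to\infty$ and $\sigma\to0$, and put

$$n_*=s+\frac{s\log(d/s)}{\log(1/\tau)}.$$

(i) If $n\ge(1+\epsilon)n_*$, then $\mathcal R_\alpha=O(\tau^{\epsilon/(1+\epsilon)})$.

(ii) If $n\le(1-\epsilon)n_*$, then $\mathcal R_\alpha\to1$.

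The lower bounds use only links with slope in $[1/2,3/2]$. Hence arbitrary increasing links, even discontinuous ones, are no harder than bi-Lipschitz links. When $\sigma\ge n^{-\alpha}$ the lower bounds use only the identity, so knowing the link would improve neither the rate nor the threshold.

**Corollary 3.4.** Let $\sigma=0$, $n\to\infty$ and $d/s\to\infty$. If $n!\ge d^{(1+\epsilon)s}$, then $\mathcal R_1\to0$. If $n!\le d^{(1-\epsilon)s}$, then $\mathcal R_1\to1$.

Next we allow the signal and the link to be chosen after the design. In the noiseless model define

$$U_\alpha(\mathbf X)=\sup\big\{\ell(\beta,\beta'):\ \beta,\beta'\in\mathbb S_s,\ h(|\mathbf X\beta|)=g(|\mathbf X\beta'|)\text{ for some }h,g\in\mathcal H_\alpha\big\}.$$

For a given $\mathbf X$, the best worst-case error of any decoder lies between $U_\alpha/2$ and $U_\alpha$.

**Theorem 3.5** (Universal Recovery). Fix $\epsilon\in(0,1)$. Let $s\to\infty$, $d/s\to\infty$ and $\log d=s^{o(1)}$, and put

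$$n_\alpha=s+\frac{s\log(d/s)}{\alpha\log s},\qquad\text{so that}\qquad n_1=\frac{s\log d}{\log s}.$$

The following hold with probability tending to one.

(i) If $n\ge(2+\epsilon)n_\alpha$, then $U_\alpha(\mathbf X)\le2s^{-\epsilon/6}$.

(ii) If $n\le(2-\epsilon)n_\alpha$, then $U_\alpha(\mathbf X)=1$. Indeed, two signals with disjoint supports produce identical data.

**Remark 3.6.** For $\alpha=1$, Proposition 3.1 and Theorems 3.2 and 3.3 also hold in the additive model (1.2), provided that $\sigma\le1/(2L)$ and the links satisfy $h(t')-h(t)\ge(t'-t)/L$ for $t'>t$. The changes are given at the end of Appendix D.

## 4 Discussion

An unknown strictly increasing link acts like noise of size $1/n$. Each observation then carries about $\log n$ nats, and the sample size for sparse phase retrieval rises from $s$ to $s\log d/\log s$ whenever $\log d=s^{o(1)}$. A link with $\alpha$ derivatives divides the excess over $s$ by $\alpha$.

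We make no claim about polynomial time. The convex procedure of [9] needs order $s^2\log d$ observations, which its authors conjecture to be necessary for efficient methods in their basic noisy examples. We also leave open the exact order of $U_\alpha$ above its threshold.

## A Auxiliary Results

We use three elementary facts and two published results.

**(A1) Densities.** Let $\beta$ be a unit vector, and let the component of $u$ orthogonal to $\beta$ have norm $r>0$. Given $\mathbf X\beta$, the entries of $\mathbf Xu$ are independent Gaussians of variance $r^2$. Hence $|\mathbf Xu|$ has conditional density at most $r^{-n}$.

**(A2) Volumes.** A ball of radius $x\sqrt n$ in $\mathbb R^n$ has volume at most $(5x)^n$. So if a set is covered by $M$ cubes of side at most $\tau$, its $K\tau\sqrt n$-neighborhood has volume at most $M(5(K+1)\tau)^n$.

**(A3) Bumps.** Fix a smooth $\Lambda:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and is supported in $(-1,2)$. Let $v\le1$ and $F(t)=\sum_lc_l\Lambda((t-t_l)/v)$, where $|c_l|\le xv^\alpha$ and no point lies in more than three supports. Then $|F|\le3xv^\alpha$ and $|F^{(j)}|\le C_jxv^{\alpha-j}$. In particular $|F'|\le Cx$. For $\alpha>1$ the Hölder constant of $F^{(q)}$ in (2.1) is also at most $Cx$, as one sees by treating $|t-t'|\le v$ and $|t-t'|>v$ separately.

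**(A4) Entropy** [7]. For each $x>0$, a fixed ball of the Hölder space $C^\alpha[0,1]$ can be partitioned into at most $\exp(Cx^{-1/\alpha})$ sets of sup-norm diameter at most $x$.

**(A5) Singular values** [12, Corollary 5.35]. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

## B Preliminary Proofs

*Proof of Lemma 2.2.* First let $\alpha=1$. All $w\in\mathcal W_R(y)$ are ordered like $y$. In that order, the integers $\lfloor nw_i\rfloor$ are nondecreasing with sum at most $Rn^2$. Adding $0,1,\dots,n-1$ makes them distinct, with sum at most $M=\lfloor Rn^2\rfloor+n(n-1)/2$. The number of such sequences is at most

$$\frac1{n!}\binom{M+n}{n}\le\frac{((R+1)n^2)^n}{(n!)^2}\le(e^2(R+1))^n .$$

This proves the first claim. The two members of a pair in $\mathcal P_R$ share one of $n!\le n^n$ orderings, which proves the second.

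Now let $\alpha>1$. We partition $\mathcal H_\alpha$ into $e^{Cn}$ cells such that any $h,\tilde h$ in one cell satisfy

$$|h(t)-\tilde h(t)|\le n^{-\alpha}(1+t)^{2\alpha}\qquad\text{for all }t\ge0.\tag{B.1}$$

Since $|h(t)|\le L(1+t)$, this is automatic for $t\ge t_0=Cn^{\alpha/(2\alpha-1)}$. For each integer $j\le t_0$, quantize $h(j)$ and apply (A4) to $h-h(j)$ on $[j,j+1]$, both at accuracy $n^{-\alpha}(1+j)^{2\alpha}/2$. The logarithm of the number of cells is at most

$$\sum_{j\le t_0}\big(Cn(1+j)^{-2}+C\log n\big)\le Cn,$$

because $\alpha/(2\alpha-1)<1$.

Suppose $h(w)=\tilde h(\tilde w)=y$ with $h,\tilde h$ in one cell and $\tilde w\in\mathbb B_R$. Then

$$|w_i-\tilde w_i|\le L|\tilde h(\tilde w_i)-h(\tilde w_i)|\le Ln^{-\alpha}(1+\tilde w_i)^{2\alpha}.$$

Fixing one such $\tilde w$, we see that the cell contributes at most $\prod_iC(1+\tilde w_i)^{2\alpha}\le C^n(1+R)^{2\alpha n}$ cubes, by the AM–GM inequality.

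For $\mathcal P_R$, fix the cells of $h$ and $g$ and the grid cube containing $w$. By (A2) there are at most $R^{Cn}n^{\alpha n}$ choices. If $(w,w')$ and $(\tilde w,\tilde w')$ share these choices, then

$$|w_i'-\tilde w_i'|\le L\big(|h(w_i)-\tilde h(\tilde w_i)|+|\tilde g(\tilde w_i')-g(\tilde w_i')|\big)\le Cn^{-\alpha}(1+\tilde w_i+\tilde w'_i)^{2\alpha}.$$

Another application of AM–GM completes the proof. $\square$

*Proof of Lemma 2.3.* Put $W=|\mathbf X\beta^*+\sigma\varepsilon|$. Our link will satisfy $|h(t)-t|\le n^{-\alpha}$, so the first bound in (2.2) follows from Markov's inequality for $\|\varepsilon\|^2$.

If $\sigma\ge n^{-\alpha}$, take the identity. The density is then at most $\sigma^{-n}\le(2/\tau)^n$.

Otherwise let $v_j=2^{-j}/n$, take independent $U_{jl}$ uniform on $[-1,1]$, and set

$$h(t)=t+c\sum_{j\ge0}2^{-j}v_j^\alpha\sum_{l\ge0}U_{jl}\,\Lambda(t/v_j-l).$$

For small $c$, (A3) gives $h\in\mathcal H_\alpha$, $|h'-1|\le1/2$ and $|h(t)-t|\le n^{-\alpha}$.

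Let $j_i$ be the least $j\ge0$ with $3v_j\le\min_{l\ne i}|W_i-W_l|$. The $W_i$ are independent with density at most one. Hence $\mathbb P(j_i>j)\le6\cdot2^{-j}$ and $\mathbb Ej_i\le12$.

The bump of level $j_i$ and index $\lfloor W_i/v_{j_i}\rfloor$ equals one at $W_i$ and vanishes at every other $W_l$. Condition on $\mathbf X$, on $\varepsilon$, and on the coefficients of all bumps except these $n$. The $Y_i$ are then independent and uniform on intervals of lengths $2c\,2^{-(\alpha+1)j_i}n^{-\alpha}$. Since $n^{-\alpha}\ge\tau/2$, their joint density $p_0$ satisfies

$$p_0\le(c\tau)^{-n}\,2^{(\alpha+1)\sum_ij_i}.$$

Averaging $p_0$ shows that $p$ exists. Moreover, $\mathbb E[p(Y\mid\mathbf X\beta^*)/p_0(Y)]\le1$. By Markov's inequality, each of the bounds $p(Y\mid\mathbf X\beta^*)\le3p_0(Y)/\eta$ and $\sum_ij_i\le36n/\eta$ fails with probability at most $\eta/3$. Allotting the remaining $\eta/3$ to $\|\varepsilon\|$ gives (2.2). $\square$

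## C Proof of the Upper Bound

*Proof of Proposition 3.1.* With probability at least $1-Ce^{-cn}$, both $\mathbf X\beta^*+\sigma\varepsilon$ and $\varepsilon$ have norm at most $2\sqrt n$. Then $|\mathbf X\beta^*+\sigma\varepsilon|\in\mathcal W$, and so $\operatorname{dist}(|\mathbf X\widehat\beta|,\mathcal W)\le2\tau\sqrt n$.

Fix a support $S$ of size $s$ and a radius $r\ge2\tau$. Let $E_{S,r}$ be the event that some unit $b\in\mathbb R^S$ satisfies

$$r\le\ell(b,\beta^*)\le2r\qquad\text{and}\qquad\operatorname{dist}(|\mathbf Xb|,\mathcal W)\le2\tau\sqrt n.$$

Let $Q$ be the set of $u\in\mathbb R^S$ that lie within $4r$ of $\pm\beta^*$ and whose component orthogonal to $\beta^*$ has norm at least $r/2$. Normalize Lebesgue measure on $\mathbb R^S$ so that the unit ball has volume one. Then $Q$ has volume at most $2(4r)^s$. Let $V$ be the volume of

$$\{u\in Q:\operatorname{dist}(|\mathbf Xu|,\mathcal W)\le3\tau\sqrt n\}.$$

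On $E_{S,r}$ this set contains the ellipsoid $b+\{\Delta\in\mathbb R^S:\|\Delta\|^2+\|\mathbf X\Delta\|^2/n\le\tau^2\}$. With $T=S\cup\operatorname{supp}(\beta^*)$, this gives

$$V\ge\tau^s\det(\mathbf I+\mathbf X_S^\top\mathbf X_S/n)^{-1/2}\ge\tau^se^{-\|\mathbf X_T\|_F^2/(2n)}.$$

Consequently

$$\mathbb P(E_{S,r})\le\tau^{-s}\,\mathbb E\big[Ve^{\|\mathbf X_T\|_F^2/(2n)}\big]=\tau^{-s}(1-1/n)^{-n|T|/2}\,\widetilde{\mathbb E}V\le(4/\tau)^s\,\widetilde{\mathbb E}V,$$

where under $\widetilde{\mathbb E}$ the entries of $\mathbf X_T$ are independent $\mathcal N(0,n/(n-1))$.

Fact (A1) remains true with this larger variance, and $\mathcal W$ is a function of $(\mathbf X\beta^*,\varepsilon)$. By Lemma 2.2 and (A2), each $u\in Q$ is therefore counted in $V$ with probability at most $(C\tau/r)^n$. It follows that

$$\mathbb P(E_{S,r})\le C^n(\tau/r)^{n-s}.$$

Let $r_0=\tau\,(C_1^n(d/s)^s)^{1/(n-s)}$ with $C_1\ge2$. Sum over the at most $(ed/s)^s$ supports and over $r=2^jr_0$, $j\ge0$. For large $C_1$ the sum is at most $e^{-n}$. $\square$

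Since $e^{-cn}\le C\tau$, Proposition 3.1 gives the upper bound in Theorem 3.2. If $n\ge(1+\epsilon)n_*$, then $n\ge(1+\epsilon)s$ and $k/(n-s)\le\log(1/\tau)/(1+\epsilon)$. This gives Theorem 3.3(i).

## D Proofs of the Lower Bounds

Define a prior $\Pi_{m,D}$ as follows. Take $m$ disjoint blocks of $D$ coordinates and choose one coordinate uniformly from each. On the chosen coordinates place a vector $\theta$ that is uniform on

$$\Theta=\{\theta\in\mathbb R^m:\|\theta\|=1,\ 1/2\le\sqrt m\,|\theta_j|\le2\text{ for all }j\}.$$

The set $\Theta$ has normalized spherical measure at least $\mathbb P(1\le|\mathcal N(0,1)|\le2)^m\ge4^{-m}$. Write $N=\max\{n-m+1,1\}$.

**Lemma D.1.** Let $\omega,\omega'$ be independent draws from $\Pi_{m,D}$, and put $\rho=\omega^\top\omega'$ and $r=\sqrt{1-\rho^2}$. For $t\in(0,1)$ and $A>0$ there is $B=B(t,A)$ with the following property. If $\nu\in(0,1]$ and

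$$N\log(1/\nu)+B(n+m)\le m\log D,\tag{D.1}$$

then

$$\Xi:=\mathbb E\big[\mathbb 1(|\rho|\ge t)\,(r\vee\nu)^{-n}\big]\le e^{-A(n+m)}.$$

*Proof.* Let $J$ be the number of blocks in which the two supports differ. Then

$$\mathbb P(J=j)\le\binom mjD^{-(m-j)},\qquad r^2\ge\frac J{4m},\qquad|\rho|\le\frac{4(m-J)}m .$$

For a uniform point on the sphere of $\mathbb R^m$, the sine of its angle with a fixed line is at most $x$ with probability at most $x^{m-1}$. Given the supports and $\theta$, we have $\rho=a^\top\theta'$ with $\|a\|\le1$. Hence $\mathbb P(r\le x\mid\text{supports})\le4^mx^{m-1}$. A dyadic decomposition gives, for $x\in(0,1]$,

$$\mathbb E[(r\vee x)^{-n}\mid\text{supports}]\le\sum_{i\ge0:\,2^ix\le1}(2^ix)^{-n}\,4^m(2^{i+1}x)^{m-1}\le8^mx^{-N}.$$

Put $\kappa=m\log D$ and $\bar n=n+m$. Summing over $j=ym$ yields

$$\log\Xi\le3\bar n+\max_{0\le y\le1-t/4}\Big\{-(1-y)\kappa-N\log\big(\nu\vee\tfrac12\sqrt y\big)\Big\}.$$

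For $y\le\bar n/\kappa$, the expression in braces is at most $(1-B)\bar n$ by (D.1). For larger $y$ it is at most $-\kappa t/4+\frac12\bar n\log(4\kappa/\bar n)$. Since $\kappa/\bar n\ge B$, both are at most $-(A+3)\bar n$ once $B$ is large. $\square$

For $\delta\in[\tau,1]$, consider the Bayesian model with the link of Lemma 2.3 and the independent signal

$$\beta=\sqrt{1-\delta^2}\,e_1+\delta\omega,\qquad\omega\sim\Pi_{m,D}.$$

If $\delta<1$, the blocks avoid the first coordinate. Let $\omega'$ be a conditionally independent draw from the posterior given $(\mathbf X,Y)$, and let $\beta'$ be the corresponding signal. With $\rho$ and $r$ defined as before,

$$\ell(\beta,\beta')^2=\delta^2(1-\rho)\big(2-\delta^2(1-\rho)\big)\ge\delta^2r^2.\tag{D.2}$$

**Lemma D.2.** For $t,\eta\in(0,1)$ there is $B$ such that, if (D.1) holds with $\nu=\tau/\delta$, then the posterior draw satisfies $\mathbb P(|\rho|\ge t)\le5\eta$.

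*Proof.* Let $\bar p(y\mid\mathbf X)$ be the prior average of $p(y\mid\mathbf X\beta)$. Take $K$ from Lemma 2.3 and put $K_1=K+\eta^{-1/2}$.

The triples $(\beta,\mathbf X,Y)$ and $(\beta',\mathbf X,Y)$ have the same law. So with probability at least $1-3\eta$, both satisfy (2.2) and $\|\mathbf X\omega\|\le\sqrt{n/\eta}$. In that case $Y$ lies in the ball of radius $K_1\delta\sqrt n$ around $\sqrt{1-\delta^2}\,|\mathbf Xe_1|$. By (A2), the probability that $Y$ lies in this ball while $\bar p(Y\mid\mathbf X)<\eta(5K_1\delta)^{-n}$ is at most $\eta$.

Thus, for $K_2=5KK_1/\eta$, with probability at least $1-4\eta$ we have

$$\frac{p(Y\mid\mathbf X\beta')}{\bar p(Y\mid\mathbf X)}\le(K_2/\nu)^n\qquad\text{and}\qquad\big\||\mathbf X\beta|-|\mathbf X\beta'|\big\|\le2K\tau\sqrt n.\tag{D.3}$$

The ratio in (D.3) is the density of the law of $(\omega,\omega',\mathbf X,Y)$ with respect to the law in which $\omega'$ is an independent draw from the prior. Under the latter law and given $\omega,\omega'$, facts (A1), (A2) and (D.2) bound the probability of the second event in (D.3) by

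$$\min\{1,(10K\nu/r)^n\}\le(10K\nu)^n(r\vee\nu)^{-n}.$$

Therefore $\mathbb P(|\rho|\ge t)\le4\eta+(10KK_2)^n\,\Xi$. Apply Lemma D.1 with $A=\log(10KK_2/\eta)$. $\square$

*Proof of the lower bound in Theorem 3.2.* Take $t=1/2$, $\eta=1/20$, and the corresponding $B$. Let $m=s-1$ and $D=\lfloor d/s\rfloor$. The assumptions force $s\ge1/c$, so $m\ge1$ and $N=n-s+2$. For small $c$,

$$m\log D\ge k-\log d-s\ge k-2n\ge2Bn.$$

Hence $\delta=\min\{1,\tau\exp((m\log D-2Bn)/N)\}$ lies in $[\tau,1]$, and (D.1) holds with $\nu=\tau/\delta$.

For any estimator, conditional independence, Jensen's inequality and (D.2) give

$$\mathbb P\big(\ell(\widehat\beta,\beta)<\sqrt3\,\delta/4\big)^2\le\mathbb P\big(\ell(\beta,\beta')<\sqrt3\,\delta/2\big)\le\mathbb P(|\rho|\ge1/2)\le1/4.$$

So $\mathcal R_\alpha\ge\delta/5$. Finally, $k\le n^2$ and $n-s\ge\epsilon n/(1+\epsilon)$ imply

$$\frac{m\log D-2Bn}{N}\ge\frac k{n-s}-\frac{2k}{(n-s)^2}-\frac{(2B+2)n}{n-s}\ge\frac k{n-s}-C_\epsilon .\qquad\square$$

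*Proof of Theorem 3.3(ii).* Take $\delta=1$, $m=s$ and $D=\lfloor d/s\rfloor$. We have $n+s=o(k)$ and $m\log D=(1-o(1))k$. Also

$$N\log(1/\tau)\le(1-\epsilon)k+\alpha\log n .$$

Thus (D.1) eventually holds for every fixed $B$, and Lemma D.2 gives $\mathbb E\rho^2\to0$. For any estimator,

$$1-\mathbb E\,\ell(\widehat\beta,\beta)\le\mathbb E(\widehat\beta^\top\beta)^2\le\mathbb E\big\|\mathbb E[\beta\beta^\top\mid\mathbf X,Y]\big\|_F\le(\mathbb E\rho^2)^{1/2}\to0.\qquad\square$$

*Proof of Corollary 3.4.* If $n\le s/2$, then $n\le n_*/2$ and Theorem 3.3(ii) applies. Otherwise $n_*\log n=s\log d+s\log(n/s)=s\log d+O(n)$. Hence $n_*/n=(1+o(1))\,s\log d/\log n!+o(1)$, and Theorem 3.3 applies with a smaller $\epsilon$. $\square$

*Proof of Remark 3.6.* Extend $h$ to the negative axis with slope one. Its generalized inverse $H$ is nondecreasing and $L$-Lipschitz. So $w_i=\max\{H(Y_i),0\}$ is weakly ordered like $Y_i$ and lies within $L\sigma|\varepsilon_i|$ of $|X_i^\top\beta^*|$. With probability at least $1-Ce^{-cn}$ we have $\|w\|\le2\sqrt n$, and then $w$ lies in the closure of $\mathcal W$. Appendix C now applies with $L\tau$ in place of $\tau$.

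The proof of Lemma 2.3 applies with $W=|\mathbf X\beta^*|$, and the lower bounds use the model only through that lemma. $\square$

## E Proofs for Universal Recovery

Adding rows cannot increase $U_\alpha$. We may therefore take $n=\lceil(2+\epsilon)n_\alpha\rceil$ in (i) and $n=\lfloor(2-\epsilon)n_\alpha\rfloor$ in (ii). In both cases $n=s^{1+o(1)}$, $n=o(k)$ and $\tau=n^{-\alpha}$.

*Proof of Theorem 3.5(i).* Let $R=C\sqrt{\log d}=n^{o(1)}$. By (A5) and a union bound, with probability tending to one, $\|\mathbf Xu\|\le R\sqrt n\|u\|$ for all $s$-sparse $u$. Take a $\tau$-net of the unit sphere on each support. Together these nets have at most $(3ed/(s\tau))^s$ points.

Put $r=s^{-\epsilon/6}$, which eventually exceeds $2\tau$. Suppose that $\beta,\beta'$ give identical data and $\ell(\beta,\beta')>2r$. Their net points $b,b'$ satisfy $\ell(b,b')\ge r$, and $(|\mathbf Xb|,|\mathbf Xb'|)$ lies within $R\tau\sqrt{2n}$ of $\mathcal P_R$.

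By Lemma 2.2 and (A2), this neighborhood has volume at most $(n^{o(1)}\tau)^n$. By (A1), each fixed pair $(|\mathbf Xb|,|\mathbf Xb'|)$ has density at most $r^{-n}$. The logarithm of the union bound over pairs is therefore at most

$$2k-(n-2s)\log(1/\tau)+n\log(1/r)+o(n\log n)\le-\big(\alpha\epsilon-\epsilon/2-o(1)\big)\,n_\alpha\log s,$$

which tends to $-\infty$. $\square$

*Proof of Theorem 3.5(ii).* We first plant a sparse vector that is almost in the kernel of $\mathbf X$, and show that this barely changes the law of $\mathbf X$. We then turn the planted vector into an exact ambiguity.

**Step 1: planting.** Set

$$\xi=\epsilon/4,\qquad m=2\lfloor(1-\xi)s\rfloor,\qquad D=\lfloor d/(3s)\rfloor,\qquad\nu=n^{-\alpha(1+\xi)}.$$

Reserve a set $F$ of $s-m/2\ge\xi s$ coordinates outside the $m$ blocks. Let $\mathbb Q$ be the law of $\mathbf X$ when $\omega\sim\Pi_{m,D}$ and the rows are independent $\mathcal N(0,\mathbf I-(1-\nu^2)\omega\omega^\top)$ given $\omega$.

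A Gaussian integral, as in [11], gives

$$1+\chi^2(\mathbb Q\,\|\,\mathbb P)=\mathbb E\big(1-(1-\nu^2)^2\rho^2\big)^{-n/2}\le\Xi+\mathbb Ee^{n\rho^2}.\tag{E.1}$$

Here $\rho$ and $\Xi$ are as in Lemma D.1 with $t=1/2$, and we used $1-(1-\nu^2)^2\rho^2\ge(r\vee\nu)^2$.

We have $\kappa=m\log D=(2-\epsilon/2+o(1))k$. For large $s$ we also have $N\le(2-\epsilon)k/(\alpha\log s)$, so

$$N\log(1/\nu)\le(1+\xi)(2-\epsilon+o(1))k=(2-\epsilon/2-\epsilon^2/4+o(1))k.$$

Hence (D.1) holds eventually, and $\Xi\to0$.

Given the magnitudes of $\theta$ and $\theta'$, the overlap $\rho$ is a sum of $m$ independent symmetric terms. Each is nonzero with probability $1/D$ and is bounded by $4/m$. For $0\le\lambda\le\kappa/8$, the inequality $\cosh x-1\le x^2e^{|x|}/2$ gives

$$\mathbb Ee^{\lambda\rho}\le\Big(1+\frac{\cosh(4\lambda/m)-1}D\Big)^m\le\exp\Big(\frac{8\lambda^2}{m\sqrt D}\Big).$$

Taking $\lambda=\kappa x/8$ shows that $\mathbb P(|\rho|\ge x)\le2e^{-\kappa x^2/16}$ for $x\in[0,1]$ and large $D$. Thus $\mathbb Ee^{n\rho^2}\le1+2n/(\kappa/16-n)\to1$.

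By (E.1), the total variation distance between $\mathbb Q$ and $\mathbb P$ tends to zero. It suffices to find the two signals with high probability under $\mathbb Q$.

**Step 2: exact agreement at crowded points.** Write $\omega=a-b$, where $a$ lives on the first $m/2$ blocks and $b$ on the others. Both have squared norm in $[1/8,7/8]$. Given $\omega$, the vector $e=\mathbf X\omega$ has independent $\mathcal N(0,\nu^2)$ entries. The entries of $\mathbf Xa$ are independent Gaussians with variance at least $\|a\|^2\|b\|^2\ge1/64$. The submatrix $\mathbf X_F$ is standard Gaussian and independent of both vectors.

Put $z=|\mathbf Xa|$ and $v=n^{-1-\xi/2}$, and let

$$I=\{i:|z_i-z_l|\le3v\text{ for some }l\ne i\}.$$

Then $\mathbb E|I|\le Cn^2v=o(s)$. With probability tending to one, we therefore have $|I|\le|F|/4$ and $\|e\|_\infty\le2\nu\sqrt{\log n}$. By (A5), we may also assume that the smallest singular value of $\mathbf X_{I,F}$ is at least $\sqrt{|F|}/4$.

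Let $u\in\mathbb R^F$ be the minimum norm solution of $\mathbf X_{I,F}u=e_I$, with $u=0$ if $I$ is empty. Then $\|u\|\le2\|e\|_\infty$. Conditionally on $(z,e)$, the rows of $\mathbf X_F$ outside $I$ are independent of $u$. So with probability tending to one, $|X_i^\top u|\le8\nu\log n$ for all $i\notin I$.

The vector $z'=|\mathbf X(b+u)|=|\mathbf Xa-e+\mathbf Xu|$ now satisfies

$$z_i'=z_i\quad(i\in I),\qquad\qquad|z_i'-z_i|\le10\nu\log n=o(v^\alpha)\quad(i\notin I).$$

**Step 3: the links.** Define

$$\varphi(t)=t+\sum_{i\notin I}(z_i'-z_i)\,\Lambda\big((t-z_i)/v\big).$$

The bumps have disjoint supports, and the $i$th support contains no $z_l$ with $l\ne i$. Hence $\varphi(z)=z'$. Set

$$\beta=\frac a{\|a\|},\qquad h(t)=\varphi(\|a\|t),\qquad\beta'=\frac{b+u}{\|b+u\|},\qquad g(t)=\|b+u\|\,t.$$

Fact (A3) applies with $x=o(1)$, and $1/\sqrt8>1/L$. So $h,g\in\mathcal H_\alpha$ for large $s$. The vectors $\beta$ and $\beta'$ are $s$-sparse with disjoint supports, and

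$$h(|\mathbf X\beta|)=z'=g(|\mathbf X\beta'|).\qquad\square$$
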